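# Beyond the Factor Four: The Exact Approximation Ratio of Uniform Sampling and Weighted Kernel k-means for Normalized Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohan and Monteleoni (2017) cluster a graph by sampling $s$ of its $n$ vertices, running an $\alpha$-approximate weighted kernel k-means algorithm on the sample, and sending every other vertex to its nearest center. They state a ratio of $4(\alpha+\beta)$ for the normalized cut. Their argument presumes a positive semidefinite kernel, but their kernel is in general indefinite. We determine the true constant. For loopless weighted graphs, the expected normalized cut with $k$ clusters is at most $\alpha(5n-3s)/(n+s)$ times the optimum, plus $\alpha\epsilon k$. This holds once $s$ exceeds a threshold of order $n\ln n/(d\epsilon^2)+k/\epsilon$, where $d$ is a weighted form of the minimum degree. A family of graphs with five clusters attains the ratio asymptotically, even when the sample is clustered optimally. The factor four therefore fails when the sampled fraction tends to a limit below one seventh. We also obtain the exact worst-case ratio as a function of the smallest eigenvalue of the graph.

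## 1 Introduction

The normalized cut can be written as a weighted kernel k-means objective [Dhillon *et al.*, 2007]. This gives a way to cluster a large graph without eigenvectors: cluster a sample, then label the other vertices by their nearest centers. [Mohan and Monteleoni, 2017] proposed this scheme with uniform sampling and called the last step Diffuse. For an $\alpha$-approximate solver on the sample, their Theorem 1 bounds the normalized cut by $4(\alpha+\beta)$ times the optimum plus $\epsilon$. Here $\beta,\epsilon>0$ are arbitrarily small, and no assumption is made on the graph. We ask what the best constant is.

Existing analyses of sampled k-means rely on a genuine distance [Czumaj and Sohler, 2007; Jiang *et al.*, 2024]. The closest later result is that of [Jourdan *et al.*, 2025], who replace the sample by a coreset and obtain the ratio $\alpha(1+\epsilon)/(1-\epsilon)$. This suggests that the constant four should be one. However, their guarantee concerns the k-means objective of a positive semidefinite kernel. A loopless graph needs a diagonal shift $\sigma$ to have such a kernel, and the shift adds $\sigma(n-k)-k$ to the normalized cut. For constant $\sigma$, a relative error $\epsilon$ then permits an absolute error of order $\epsilon n$ in a quantity that never exceeds $k$.

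Mohan and Monteleoni take $\sigma=k/(n-k)$, the one value for which the two objectives coincide. This shift is generally too small to make the kernel semidefinite. For indefinite kernels, nearest-center reassignment can increase the objective [Dhillon *et al.*, 2007]. We know of no earlier sharp bound on this increase. Sampling methods for dense graph partitioning, such as [Goldreich *et al.*, 1998], avoid the difficulty by enumerating labelings and placing vertices in many rounds.

Our contributions are as follows. Write $q=s/n$ and
$$\rho(q,\nu)=1+\frac{2(1-q)(1+\nu)}{1+q\nu},\qquad\text{so that}\qquad \rho(q,1)=\frac{5n-3s}{n+s}.$$

- For sufficiently large samples, we prove the ratio $\alpha\rho(q,\nu)$ up to a small additive error. Here $-\nu$ is a lower bound on the eigenvalues of the random walk matrix, and $\nu=1$ is valid for every graph.
- We construct graphs that attain this ratio asymptotically, for every $\alpha\ge1$ and $0<\nu\le1$.
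- As a by-product, one unshifted batch iteration of weighted kernel k-means multiplies the normalized cut by at most $3+2\nu$, and this is sharp (Corollary 1).

Throughout, graphs are loopless, with symmetric affinities $A_{xy}\ge0$ and degrees $w_x>0$. The *spread* $d$ is the largest number with $A_{xy}\le w_x/d$ for all $x,y$. For an unweighted graph it is the minimum degree. The sample objective $\mathbb W$ and the Diffuse step are defined in Section 2.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $0<\epsilon,\nu\le1$. Let $G$ have spread $d$, and let its random walk matrix have no eigenvalue below $-\nu$. Sample a set $S$ of $s<n$ vertices uniformly without replacement, where*
$$s\ge C\max\left\{\frac{n\ln n}{d\epsilon^2},\ \frac k\epsilon\right\}.\tag{1}$$

*(a) With probability at least $1-n^{-2}$, every $k$-partition $\pi$ of $S$ satisfies*
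$$NCut(G,\mathrm{Diffuse}(\pi))\le\rho(q,\nu)\,\mathbb W(S,\pi)/q+\epsilon k.$$

*(b) If $\pi$ is computed by an $\alpha$-approximation algorithm, then*
$$\mathbb E\,NCut(G,\mathrm{Diffuse}(\pi))\le\alpha\rho(q,\nu)\,NCut(G,k)+\alpha\epsilon k.$$

**Theorem 2.** *Fix $\alpha\ge1$, $0<\nu\le1$ and $\beta>0$. Let $s=s(n)$ satisfy $s/\ln n\to\infty$ and $s/n\to q_0\in[0,1)$. There are an integer $k$, weighted graphs $G_n$ and an $\alpha$-approximation algorithm whose output $\pi$ satisfies, with probability $1-o(1)$,*
$$NCut(G_n,\mathrm{Diffuse}(\pi))\ge(\alpha\rho(q_0,\nu)-\beta)\,NCut(G_n,k).$$
*The optimum $NCut(G_n,k)$ tends to a positive constant. For every fixed $\epsilon$, the hypotheses of Theorem 1 hold for large $n$.*

*If $2/\nu$ is an integer, one can take $k=3+2/\nu$. If also $\alpha=1$, the bound holds for every exact solver.*

Thus the worst-case constant falls from $5$ to $1$ as the sampled fraction grows, passing through $4$ at $q=1/7$. Also, $\rho(q,\nu)\to3-2q$ as $\nu\to0$. Over all $k$, an arbitrarily small negative eigenvalue is therefore enough to rule out the constant one.

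## 2 Preliminaries

### 2.1 Normalized Cuts

Let $links(X,Y)=\sum_{x\in X,y\in Y}A_{xy}$ and $deg(X)=\sum_{x\in X}w_x$. A $k$-partition has $k$ nonempty parts. Its normalized cut is
$$NCut(G,\{V_1,\dots,V_k\})=\sum_{c=1}^k\left(1-\frac{links(V_c,V_c)}{deg(V_c)}\right),$$
and $NCut(G,k)$ denotes the minimum.

Let $D=\mathrm{diag}(w)$. The random walk matrix $P=D^{-1}A$ is self-adjoint for $\langle u,v\rangle=\sum_xw_xu_xv_x$. We write $\|y\|_1=\langle|y|,1\rangle$ and $r=1-q$.

We use the inequality of [Fan, 1949]: if $M$ is symmetric and $u_1,\dots,u_j$ are orthonormal, then $\sum_iu_i^TMu_i$ is at most the sum of the $j$ largest eigenvalues of $M$.

### 2.2 Weighted Kernel k-means on the Sample

As in the analysis of Mohan and Monteleoni, the sample inherits the weights $w$ and the kernel
$$K=\sigma D^{-1}+D^{-1}AD^{-1},\qquad\sigma=k/(n-k),$$
of the whole graph. Squared distances are defined by the usual expansion in entries of $K$. For $X\subseteq S$ put
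$$a(X)=\frac{links(X,X)}{q\,deg(X)},\qquad a(\emptyset)=0,\qquad \tau=\frac\sigma q.$$
For a partition $\pi$ of $S$, let $a_c=a(\pi_c)$ and $F(\pi)=\sum_c(1-a_c)$. The k-means objective of a $k$-partition is
$$\mathbb W(S,\pi)=\sum_{x\in S}w_xK_{xx}-\sum_c\frac{\sum_{x,y\in\pi_c}w_xw_yK_{xy}}{deg(\pi_c)}=\sigma(s-k)-q\sum_ca_c.$$
Since $\sigma n=k+\sigma k$, this gives
$$\mathbb W(S,\pi)/q=F(\pi)-r\tau k.\tag{2}$$

**Definition 1.** *Let $\mathbb W^*$ be the minimum of $\mathbb W(S,\cdot)$ over $k$-partitions. An $\alpha$-approximation algorithm returns a $k$-partition with $\mathbb W(S,\pi)\le\alpha\max(\mathbb W^*,0)$.*

The maximum is needed only because an indefinite kernel can make $\mathbb W^*$ negative. In our examples $\mathbb W^*>0$ with probability $1-o(1)$.

### 2.3 The Diffuse Step

Sampled vertices keep their labels, and each $x\notin S$ joins its nearest center. Put $g_c=1_{\pi_c}/q$ and $m_c=\langle g_c,1\rangle$. The squared distance from $x\notin S$ to the center of $\pi_c$ expands to $K_{xx}-\psi_c(x)$, where
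$$\psi_c(x)=\frac{2Pg_c(x)-a_c-\tau}{m_c}.\tag{3}$$
So $x$ joins a cluster with the largest *score* $\psi_c(x)$. Ties may be broken arbitrarily.

## 3 Why the Ratio Cannot Be Improved

We prove Theorem 2. In the basic case $\nu=\alpha=1$, the graph has four nearly bipartite blocks and an independent set of very small total degree. The optimal clustering of the sample pays about $1$ for the independent set and almost nothing for the blocks. The center of the independent set then attracts one side of every block, which damages all five clusters.

**Construction.** Fix the following constants:

- a rational $p$ with $0<p<\nu/(1+\nu)$;
- integers $I\ge1$ and $J\ge\max(3,I)$ with $Jp<2I$;
- numbers $\omega\in(0,1)$ and $\mu\in[0,1)$.

Let $k=J+I$. Choose $N\sim n\sqrt{\ln n/s}$ so that all sizes below are integers, and let $\gamma=(sqN)^{-1/2}$. Then
$$N=o(n),\qquad \ln n=o(qN),\qquad 1/s=o(\gamma),\qquad\gamma=o(1/(qN)).\tag{4}$$

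There are $J$ blocks $H_j$ of $N$ *heavy* vertices each. Block $H_j$ consists of sets $L_{j1},\dots,L_{jI}$ of size $pN/I$ and a remainder $R_j$. Choose signs $\xi_x=\pm1$ that sum to zero on each of these sets. Let $\chi_x=\sqrt{(1-p)/p}$ on the sets $L_{ji}$, and $\chi_x=-\sqrt{p/(1-p)}$ on $R_j$. Put $\nu'=(1-\omega)p/(1-p)<\nu$. Two distinct vertices of the same block have affinity
$$B_{xy}=(1-\nu'\chi_x\chi_y)(1+\mu\xi_x\xi_y).$$
The first factor lies in $[\omega,2]$, and equals $\omega$ when $x,y\notin R_j$. On a block, the vectors $1,\xi,\chi,\xi\chi$ are orthogonal with squared length $N$. With its diagonal included, $B/N$ therefore has eigenvalues $1,\mu,-\nu',-\mu\nu'$ and $0$.

The other $n-JN$ vertices are *light*, and form $I$ nearly equal sets $Q_i$. Join each vertex of $Q_i$ to each vertex of $\bigcup_jL_{ji}$ with affinity $\gamma N/|Q_i|$. All remaining affinities are zero.

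Heavy vertices have degree $N(1+O(1/N+\gamma))$. The light vertices have total degree $O(\gamma N^2)$.

**Lemma 1.** *For fixed $\epsilon$ and large $n$, the hypotheses of Theorem 1 hold. Moreover, $NCut(G_n,k)=I(1-\mu)+o(1)$.*

*Proof.* The spread is $\Omega(N)$, so (1) follows from (4). The heavy–light part of $D^{-1/2}AD^{-1/2}$ has Frobenius norm $O(\sqrt\gamma)$. The whole matrix is therefore within $o(1)$, in operator norm, of the direct sum of $J$ copies of $B/N$ and a zero matrix. Its smallest eigenvalue is $-\nu'+o(1)>-\nu$.

Its $k$ largest eigenvalues sum to $J+I\mu+o(1)$, so Fan's inequality gives $NCut(G_n,k)\ge I(1-\mu)-o(1)$. To attain this value, split $I$ of the blocks by sign, keep the others whole, and place the light vertices anywhere. □

The sets $Q_i$, together with the sets $L_{ji}$ and $R_j$ split by sign, form a bounded number of classes of size $\Omega(N)$. By Chebyshev's inequality, with probability $1-o(1)$ the sample contains a fraction $(1+o(1))q$ of every class. We work on this event.

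Let $\pi^\circ$ consist of the sets $H_j\cap S$ and $Q_i\cap S$. Then $a(H_j\cap S)=1+o(1)$ and $a(Q_i\cap S)=0$, so $F(\pi^\circ)=I+o(1)$.

**Lemma 2.** *We have $0<\mathbb W(S,\pi^\circ)\le(1/(1-\mu)+o(1))\mathbb W^*$. If $\mu=0$ and $n$ is large, then $\pi^\circ$ is optimal. If also $I=1$, it is the only optimum.*

*Proof.* Let $\pi$ be any $k$-partition of $S$, and let $X_c$ be the heavy part of $\pi_c$. A heavy vertex has total affinity $O(q\gamma N)$ to the sampled light vertices, and no two light vertices are adjacent. Hence
$$a(\pi_c)\le a(X_c)+O(\gamma)\le\sum_ja(X_c\cap H_j)+O(\gamma).\tag{5}$$

Let $M$ be the direct sum of the matrices $11^T+\mu\xi\xi^T$ on the sets $H_j\cap S$. Then $links(X_c,X_c)\le1_{X_c}^TM1_{X_c}$. The matrix $M$ is positive semidefinite, and its $k$ largest eigenvalues sum to $qN(J+I\mu+o(1))$. Since $deg(X_c)=(1+o(1))N|X_c|$, Fan's inequality and (5) give $F(\pi)\ge I(1-\mu)-o(1)$. The first claim follows from (2).

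Now let $\mu=0$. We first show that splitting a block has a definite cost. Let $X,Y\subseteq H_j\cap S$ be disjoint and nonempty. Put $u=deg(X)$, $u'=deg(Y)$ and $v=1_X/u-1_Y/u'$. Expanding both sides shows that
$$a(X)+a(Y)-a(X\cup Y)=\frac{uu'}{q(u+u')}\,v^TAv.$$
Since $\sum_xw_xv_x=0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_xv_x\Big)^2=\Big(\sum_x(1-w_x/N)v_x\Big)^2\le O\big(qN(1/N+\gamma)^2\big)\sum_xv_x^2=o(1)\sum_xv_x^2.$$
On the block, $A$ is $11^T-\nu'\chi\chi^T$ with its diagonal removed, and the removed entries are at least $\omega$. Thus $v^TAv\le-(\omega/2)\sum_xv_x^2$. As $w_x\le2N$, we also have $\sum_xv_x^2\ge(1/u+1/u')/(2N)$. Therefore
$$a(X)+a(Y)\le a(X\cup Y)-\frac{\omega}{4qN}.\tag{6}$$

If $\pi$ splits a block, then (5) and repeated use of (6) give
$$F(\pi)\ge F(\pi^\circ)+\frac{\omega}{4qN}-O(\gamma),$$
which exceeds $F(\pi^\circ)$ by (4). If $\pi$ splits no block but merges two, then $\sum_ca_c\le J-1+o(1)$, which is also worse than $\pi^\circ$.

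Otherwise the blocks lie in $J$ different clusters, and the other $I$ clusters have $a_c=0$. Adding a light vertex $z$ to the cluster of a block adds $w_z$ to its degree and only $(2/J+o(1))w_z$ to its value of $links/q$. Since $2/J<1$, any such addition lowers $a_c$. So the optimal partitions are exactly those with the $J$ clusters $H_j\cap S$ and $I$ light clusters. □

**Lemma 3.** *The partition $\mathrm{Diffuse}(\pi^\circ)$ has normalized cut at least*
$$(1-\omega)\left(I+\frac{Jrp}{1-rp}\right)-o(1).$$

*Proof.* A block cluster has $m_c=(1+o(1))N^2$. A light cluster has $m_c=(1+o(1))\gamma N^2Jp/I$. By (4), $\tau=O(1/s)=o(\gamma)$. For an unsampled $x\in H_j$, formula (3) gives these limits of $N^2\psi_c(x)$:

- $1$ for its own block, and $-1$ for the other blocks;
- $2I/(Jp)>1$ for $Q_i\cap S$ if $x\in L_{ji}$, because then $Pg_c(x)=(1+o(1))\gamma$;
- $0$ for every other light cluster.

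So $R_j$ stays with its block, and $L_{ji}\setminus S$ joins $Q_i\cap S$. Every output cluster has degree $\Theta(N^2)$, so the light vertices affect the normalized cut by $o(1)$.

Up to $o(N^2)$, the cluster of block $j$ has degree $(1-rp)N^2$, and its outgoing edges have weight $(rp-\omega r^2p^2)N^2$. It contributes at least $(1-\omega)rp/(1-rp)-o(1)$. Each of the other $I$ clusters contributes $1-\omega rp/I+o(1)\ge1-\omega-o(1)$. □

*Proof of Theorem 2.* Take $\mu=0$ if $\alpha=1$, and $\mu<1-1/\alpha$ otherwise. By Lemma 2, an $\alpha$-approximation algorithm may return $\pi^\circ$. By Lemmas 1 and 3, the resulting ratio is at least
$$\frac{1-\omega}{1-\mu}\left(1+\frac{Jp}{I}\cdot\frac r{1-rp}\right)-o(1).$$
Choose the constants so that $\omega$, $\mu$, $p$ and $Jp/I$ are close to $0$, $1-1/\alpha$, $\nu/(1+\nu)$ and $2$. Since $1-r\nu/(1+\nu)=(1+q\nu)/(1+\nu)$, the limit can be made arbitrarily close to $\alpha\rho(q_0,\nu)$.

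If $2/\nu$ is an integer, take $I=1$ and $J=2+2/\nu$. For $\alpha=1$, Lemma 2 then forces every exact solver to return $\pi^\circ$. □

**The stated factor four.** In these graphs, the diameter parameter of Mohan and Monteleoni is
$$\Delta=\max_{x\ne y}\big(\sigma(w_x+w_y)-2A_{xy}\big)=O(N/n).$$
Their sample size condition therefore holds for large $n$. With $\nu=1$ and $q_0<1/7$ we have $\rho>4$, so their bound on the normalized cut fails when $\beta$ and $\epsilon$ are small.

**A semidefinite shift is no remedy.** Take the disjoint union of the complete bipartite graphs $K_{N,N}$ and $K_{2N,2N}$, with $k=2$, $q\le1/2$ and $s\to\infty$. A semidefinite kernel requires $\sigma\ge1$, and hence $\tau\ge2$. Suppose the sample is split into the two components. A vertex of the smaller component has scores $(1-\tau+o(1))/m_1$ and $-(1+\tau+o(1))/m_2$, where $m_2/m_1\to4$ in probability. The second score is larger, and every unsampled vertex joins the larger cluster. The normalized cut is at least $1/2-o(1)$, while the optimum is zero.

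## 4 Analysis

We now prove Theorem 1. We first bound the loss of one cluster in the full graph, and then transfer the bound to the sample. Let
$$t_*=\frac1{1+\nu},\qquad\kappa=\frac1{q+rt_*}=\frac{1+\nu}{1+q\nu}.$$
Then $1\le\kappa\le2$ and $\rho:=\rho(q,\nu)=1+2r\kappa$.

In the next lemma, $f$ is a fractional cluster and $h$ describes the vertices it attracts. The output cluster is $qf+rh$.

**Lemma 4.** *Let $f,h\in[0,1]^V$, $m>0$ and $t\ge0$ satisfy $\langle f,1\rangle\le m$ and $\langle h,1\rangle\le tm$. Define*
$$a=\frac{\langle f,Pf\rangle}m,\qquad \ell=\frac{\langle h,Pf\rangle}m,\qquad b=\frac{\langle qf+rh,P(qf+rh)\rangle}{(q+rt)m},$$
*and $Z=2-a+at-2\ell$. Then $Z\ge0$ and*
$$a-b\le\frac{rZ}{q+r\max(t,t_*)}.$$

*Proof.* We have $0\le a\le1$ and $\ell\le\min(1,t)$. Hence $Z=(2-a)(1-\ell)+a(t-\ell)\ge0$. Put $e=\langle h,Ph\rangle/m$. Expanding $b$ gives
$$(a-b)(q+rt)=r\big[q(a+at-2\ell)+r(at-e)\big]\le r\big[qZ+r(at-e)\big].\tag{7}$$

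We bound $at-e$ in two ways. The first uses the inequality of [Clauser and Horne, 1974],
$$h_xf_y+f_xh_y+f_xf_y-h_xh_y\le f_x+f_y.$$
It is multilinear, so it can be checked on $\{0,1\}^4$. Summing it with weights $A_{xy}/m$ gives $2\ell+a-e\le2$, that is,
$$at-e\le Z.$$
With (7), this proves the lemma for $t\ge t_*$.

Now let $t<t_*$, and put $i=\langle f,h\rangle/m$. Summing $h_x(f_y-f_x)\le f_y(1-f_x)$ with the same weights gives $\ell-i\le1-a$. Apply the eigenvalue bound to $h-tf$, using $h^2\le h$ and $f^2\le f$:
$$e-2t\ell+t^2a\ \ge\ -\nu t(1+t-2i)\ \ge\ -\nu t\big[Z+(1-a)(1+t)\big].$$
Since $a+at-2\ell=Z-2(1-a)$ and $\nu(1+t)\le2$, this yields
$$at-e\le(1+\nu)tZ.$$
By (7), $a-b\le rZ\,(q+rt/t_*)/(q+rt)$. The last fraction is nondecreasing in $t$ and equals $\kappa$ at $t=t_*$. □

The partition $\pi$ depends on the sample, so we need a property of $S$ that covers all partitions at once. Put $\zeta=1_S/q-1$, so that
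$$1_S/q=1+\zeta,\qquad 1_{V\setminus S}/r=1-q\zeta/r.\tag{8}$$
Let $\mathcal F=\{(Py-\theta)_+:\|y\|_1\le1,\ \theta\ge0\}$. Let $\mathcal F_k$ consist of the pointwise maxima of $k$ members of $\mathcal F$.

**Definition 2.** *The sample is $\eta$-good if $|\langle\zeta,u\rangle|\le\eta$ for all $u\in\mathcal F$, and $|\langle\zeta,u\rangle|\le2k\eta$ for all $u\in\mathcal F_k$.*

**Lemma 5.** *[Ledoux and Talagrand, 1991; Boucheron* et al.*, 2013, Theorem 11.6] Let $\xi_x$ be independent uniform signs, and let $T\subset\mathbb R^n$ be bounded with $0\in T$. Let each $\varphi_x$ be 1-Lipschitz with $\varphi_x(0)=0$. Then for $\lambda\ge0$,*
$$\mathbb E\exp\Big(\lambda\sup_{u\in T}\sum_x\xi_x\varphi_x(u_x)\Big)\le\mathbb E\exp\Big(\lambda\sup_{u\in T}\sum_x\xi_xu_x\Big).$$

By rescaling, the lemma also holds with arbitrary fixed coefficients multiplying the signs.

**Lemma 6.** *If $0<\eta\le1$ and $qd\ge240\eta^{-2}\ln n$, then $S$ is $\eta$-good with probability at least $1-n^{-2}$.*

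*Proof.* First sample each vertex independently with probability $q$. Let $\lambda=\eta qd/4$. For a class $\mathcal G$, define
$$\Phi(\mathcal G)=\mathbb E\exp\Big(\lambda\sup_{u\in\mathcal G}\langle\xi\zeta,u\rangle\Big),$$
where $\xi$ is an independent vector of uniform signs.

*One threshold.* Let $\mathcal F^\theta$ be the part of $\mathcal F$ with a fixed $\theta$. By Lemma 5 and self-adjointness,
$$\Phi(\mathcal F^\theta)\le\mathbb E\exp\big(\lambda\|P(\xi\zeta)\|_\infty\big)\le2n\exp\big(\lambda^2/(qd)\big).$$
The last step uses $\cosh t\le1+t^2$ for $|t|\le1$, together with $|\lambda P_{zx}\zeta_x|\le1$, $\mathbb E\zeta_x^2\le1/q$ and $\sum_xP_{zx}^2\le1/d$.

*All thresholds.* Round $\theta$ down to the set $\{j/(n^3w_x):x\in V,\ j=0,\dots,n^3\}$, which has at most $2n^4$ elements. Since $w_xPy(x)\le1$, each number $w_x(Py(x)-\theta)_+$ changes by at most $n^{-3}$. So $\lambda\langle\xi\zeta,u\rangle$ changes by at most $\lambda/(qn^2)\le1$. Hence
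$$\Phi(\mathcal F)\le12n^5\exp\big(\lambda^2/(qd)\big).$$

*Maxima.* Let $0\in\mathcal G$. By convexity and symmetry of the signs, the classes of functions $(u+v)/2$ and $(u-v)/2$ with $u,v\in\mathcal G$ both have $\Phi\le\Phi(\mathcal G)$. By Lemma 5, so does the class of functions $|u-v|/2$. The function $\max(u,v)/2$ is the average of $(u+v)/2$ and $|u-v|/2$, so its class has $\Phi\le\Phi(\mathcal G)$ as well. By induction, $\Phi(\mathcal F_k/k')\le\Phi(\mathcal F)$, where $k'\in[k,2k)$ is a power of two.

*Tail bound.* Symmetrization gives $\mathbb E\exp\big(\frac\lambda2\sup_{\mathcal G}\langle\pm\zeta,u\rangle\big)\le\Phi(\mathcal G)$. Apply Markov's inequality to both signs and to both classes $\mathcal F$ and $\mathcal F_k/k'$. The sample fails to be good with probability at most $48n^5\exp(-\eta^2qd/16)\le48n^{-10}$.

Finally, condition on $|S|=s$. This is the most likely size, so it has probability at least $1/(n+1)$. The failure probability becomes at most $48(n+1)n^{-10}\le n^{-2}$. □

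Next we replace a subset of the sample by a fractional subset of the graph. The minimax argument is the one used for dense model theorems [Reingold *et al.*, 2008; Gowers, 2010].

**Lemma 7.** *Let $S$ be $\eta$-good and let $0\le g\le1_S/q$. There is $f\in[0,1]^V$ with $\langle f,1\rangle\le\langle g,1\rangle$ and $\|P(f-g)\|_\infty\le\eta$. If instead $0\le g\le1_{V\setminus S}/r$, the same holds with $q\eta/r$ in place of $\eta$.*

*Proof.* Let $m=\langle g,1\rangle$ and $\mathcal C=\{f\in[0,1]^V:\langle f,1\rangle\le m\}$. Fix $y$ with $\|y\|_1\le1$. For every $\theta\ge0$,
$$\langle g,Py\rangle\le\theta m+\langle1+\zeta,(Py-\theta)_+\rangle\le\theta m+\langle1,(Py-\theta)_+\rangle+\eta.$$
By linear programming duality, the minimum of the right side over $\theta$ is $\max_{f\in\mathcal C}\langle f,Py\rangle+\eta$. Thus $\max_y\min_f\langle P(g-f),y\rangle\le\eta$. The minimax theorem gives the first claim. The second follows in the same way from (8). □

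In particular, $a(X)\le\|P1_X/q\|_\infty\le1+\eta$ for every subset $X$ of a good sample.

**Lemma 8.** *Let $\tau\le\eta\le1/4$, and let $S$ be $\eta$-good. Every $k$-partition $\pi$ of $S$ satisfies*
$$NCut(G,\mathrm{Diffuse}(\pi))\le\rho F(\pi)+28k\eta.$$

*Proof.* Let $T_c\subseteq V\setminus S$ be the set sent to cluster $c$, and put $g_c'=1_{T_c}/r$. Define
$$t_c=\frac{\langle g'_c,1\rangle}{m_c},\qquad \ell_c=\frac{\langle g_c',Pg_c\rangle}{m_c},\qquad Z_c=2-a_c+a_ct_c-2\ell_c.$$
The output cluster has indicator $qg_c+rg_c'$ and degree $(q+rt_c)m_c$. Write $1-b_c$ for its contribution to the normalized cut.

*Step 1: one cluster.* We claim that
$$a_c-b_c\le\kappa rZ_c+14\eta.\tag{9}$$
Drop the index $c$. Lemma 7 replaces $g,g'$ by $f,h$, which satisfy the hypotheses of Lemma 4 with the same $m$ and $t$. Mark the quantities of that lemma by tildes. Using $\langle u,Pu\rangle-\langle v,Pv\rangle=\langle u+v,P(u-v)\rangle$, we get
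$$|a-\tilde a|\le2\eta,\qquad|b-\tilde b|\le4\eta.$$
Also $m(\ell-\tilde\ell)=\langle P(g'-h),g\rangle+\langle h,P(g-f)\rangle$, so $|\ell-\tilde\ell|\le q\eta/r+\eta t$. Therefore
$$r\tilde Z\le rZ+2\eta\big(r|t-1|+q+rt\big).$$

If $t\le1$, then $r\tilde Z\le rZ+2\eta$. Lemma 4 gives $\tilde a-\tilde b\le\kappa rZ+4\eta$.

If $t>1$, then $r\tilde Z\le rZ+4\eta(q+rt)$. Moreover $\ell\le\|Pg'\|_\infty\le1+q\eta/r$, so $rZ+2\eta\ge0$. Lemma 4 gives
$$\tilde a-\tilde b\le\frac{rZ+2\eta}{q+rt}+4\eta\le\kappa rZ+8\eta.$$
In both cases (9) follows.

*Step 2: the total slack.* Use (3) to define the scores on all of $V$, and let $\psi=\max_c\psi_c$. Then $\psi_c\le\psi$ everywhere, with equality on $T_c$. By (8),
$$\sum_c\langle g_c-g_c',\psi_c\rangle\le\langle1_S/q-1_{V\setminus S}/r,\ \psi\rangle=\langle\zeta,\psi\rangle/r.$$
The $c$th term on the left equals $Z_c-2(1-a_c)-\tau(1-t_c)$. Hence
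$$r\sum_cZ_c\le2rF(\pi)+k\eta+\langle\zeta,\psi\rangle.\tag{10}$$

Let $\theta_c=(a_c+\tau)/m_c$ and $\theta_0=\min_c\theta_c$. Since $Pg_c\ge0$,
$$\psi=-\theta_0+2\max_c\Big(P(g_c/m_c)-\frac{\theta_c-\theta_0}2\Big)_+.$$
The maximum belongs to $\mathcal F_k$. The constant function $1/deg(V)$ belongs to $\mathcal F$, so $|\langle\zeta,1\rangle|\le\eta\,deg(V)$ and $\sum_cm_c\ge(1-\eta)deg(V)$. It follows that
$$\theta_0\le\frac{\sum_c(a_c+\tau)}{\sum_cm_c}\le\frac{k(1+2\eta)}{(1-\eta)deg(V)}\le\frac{2k}{deg(V)}.$$
Thus $\langle\zeta,\psi\rangle\le2k\eta+4k\eta$. Summing (9) and using (10),
$$\sum_c(1-b_c)\le F(\pi)+\kappa\big(2rF(\pi)+7k\eta\big)+14k\eta\le\rho F(\pi)+28k\eta.\qquad\square$$

The last lemma shows that a good cluster of the graph remains good in the sample.

**Lemma 9.** *Let $U\subseteq V$ be nonempty, and let $a^*=links(U,U)/deg(U)$. Then $\mathbb E\,a(U\cap S)\ge a^*-1/s-2/(qd)$.*

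*Proof.* We may assume $a^*>0$ and $s\ge2$. Put $M=deg(U)$. Two distinct vertices $x,y\in U$ are both sampled with probability at least $q^2(1-1/s)$. Given this event, the expectation of $deg(U\cap S)$ is at most $w_x+w_y+qM$. The definition of spread gives
$$\sum_{x,y\in U}A_{xy}(w_x+w_y)\le2M^2/d.$$
Apply Jensen's inequality first to the conditional expectation, and then to the sum over pairs:
$$\mathbb E\,a(U\cap S)\ge\Big(1-\frac1s\Big)\sum_{x,y\in U}\frac{qA_{xy}}{w_x+w_y+qM}\ge\Big(1-\frac1s\Big)\frac{a^*}{1+2/(qda^*)}.$$
The claim follows from $1/(1+u)\ge1-u$. □

*Proof of Theorem 1.* Let $\eta=\epsilon/64$. For a suitable $C$, condition (1) implies the hypothesis of Lemma 6 and $s\ge2k/\eta$. In particular, $\tau\le2k/s\le\eta$. On a good sample, Lemma 8, identity (2) and $\rho\le5$ give
$$NCut(G,\mathrm{Diffuse}(\pi))\le\rho\,\mathbb W(S,\pi)/q+33k\eta.\tag{11}$$
This proves (a).

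For (b), let $V_1,\dots,V_k$ be an optimal partition of $G$, and put $F_0=\sum_c(1-a(V_c\cap S))$. By Lemma 9, $\mathbb EF_0\le NCut(G,k)+k\eta$.

Some sets $V_c\cap S$ may be empty. Fill each empty part with one vertex from a currently largest part, choosing the vertex with the least affinity to that part. A largest part has more than $s/k$ vertices, so the move multiplies its value of $a$ by at least $1-2k/s$. On a good sample, each move therefore raises $F$ by at most $2\eta$. With (2) and the bound $a(X)\le1+\eta$, we obtain
$$-2k\eta\le\mathbb W^*/q\le F_0+2k\eta.$$
By Definition 1 and (11), the output on a good sample costs at most $\alpha\rho(F_0+4k\eta)+33k\eta$.

A sample is bad with probability at most $n^{-2}$. On any sample the output costs at most $k$, and $F_0\ge-kn$. Since $1/n\le\eta$, the expected cost is at most
$$\alpha\rho\big(NCut(G,k)+6k\eta\big)+34k\eta\le\alpha\rho\,NCut(G,k)+\alpha\epsilon k.\qquad\square$$

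**Corollary 1.** *Suppose $P$ has no eigenvalue below $-\nu$, where $0<\nu\le1$. Given a $k$-partition of $V$, reassign every vertex to its nearest center for the kernel $D^{-1}AD^{-1}$. Count an emptied cluster as contributing $1$. Then the normalized cut is multiplied by at most $3+2\nu$. No smaller factor holds for all such graphs and all $k$.*

*Proof.* Let $f$ and $h$ indicate an old cluster and its replacement. Apply Lemma 4 with $m=\langle f,1\rangle$, $tm=\langle h,1\rangle$ and $q\to0$. The cluster's contribution rises by at most $(1+\nu)Z$. The nearest-center rule gives $\sum_c(2\ell_c-a_ct_c-a_c)\ge0$, that is, $\sum_cZ_c\le2\sum_c(1-a_c)$. This proves the bound.

For sharpness, take the graphs of Section 3 with the partition into the sets $H_j$ and $Q_i$. Its normalized cut is $I+o(1)$, and the calculation in Lemma 3 applies with $r=1$. □

## 5 Conclusion

Under condition (1), and up to the additive error in Theorem 1, uniform sampling followed by weighted kernel k-means and Diffuse has worst-case ratio exactly $\alpha\rho(s/n,\nu)$ on loopless graphs. Without a spectral assumption this is $\alpha(5n-3s)/(n+s)$. The loss beyond $\alpha$ comes from the Diffuse step, and an exact solver does not remove it.

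The lower bound concerns this algorithm and does not limit other ways of labeling the unsampled vertices. Our examples use at least five clusters and very uneven degrees. The exact ratios for $k\le4$ and for regular graphs remain open.
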